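# The Value-Oracle Threshold for Monotone Submodular Maximization at Every Correlation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a monotone submodular function with $f(\emptyset)=0$, to be maximized over a matroid. Its correlation gap $\alpha\in[1-1/e,1]$ is the worst ratio of its multilinear extension to its concave closure. Pipage rounding gives an $\alpha$-approximation whenever the concave closure can be maximized, but that task is NP-hard in general. We determine how much of this guarantee can be obtained from value queries alone.

We define a function $\rho$ by an extremal problem in two variables. For each fixed $\epsilon>0$, one randomized polynomial-time algorithm achieves ratio $\rho(\alpha)-\epsilon$ over every matroid, without knowing $\alpha$. Achieving $\rho(\alpha)+\epsilon$ on all functions of gap at least $\alpha$ requires exponentially many queries, even under a cardinality constraint. The threshold equals $1-1/e$ exactly when $\alpha\le\alpha_0$, for an explicit constant $\alpha_0\approx0.853$. At the other end, $\rho(1-\delta)=1-(1+o(1))(4\delta/\pi^2)^{1/3}$ as $\delta\to0$.

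## 1 Introduction

Let $N$ be a set of $n$ elements, let $f:2^N\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$, and let $\mathcal M=(N,\mathcal I)$ be a matroid. We study $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$, given a value oracle for $f$ and a membership oracle for $\mathcal M$.

Two extensions of $f$ to $[0,1]^N$ govern this problem. The *multilinear extension* $F(y)$ is the expected value of a set that contains each $i$ independently with probability $y_i$. The *concave closure* $f^+(y)$ is the largest expected value of any random set with these marginals. The *correlation gap* $\alpha(f)$ is the largest $\alpha\le1$ such that $F\ge\alpha f^+$ everywhere. The name is due to Agrawal et al. [2].

Calinescu, Chekuri, Pál and Vondrák [5] proved that $\alpha(f)\ge1-1/e$. Building on Ageev and Sviridenko [1], they showed that maximizing $f^+$ over the matroid polytope and applying pipage rounding loses only this gap. They also showed that the first step is NP-hard. For sums of weighted matroid rank functions they bypassed it with a linear program built from the summands. The continuous greedy algorithm [6] later achieved $1-1/e$ for every $f$ from value queries.

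Thus the relaxation is dispensable when the gap takes its worst value. We ask what happens at every other value. If a better concave relaxation exists, but we cannot solve it, can an algorithm still profit from its existence?

**Functions with a better gap:** Multi-cover functions in which every requirement is at least $\ell$ have gap at least $1-1/\sqrt{2\pi\ell}$ [4, 16]. Improved bounds are also known for concave coverage functions [3], and for matroid rank functions in terms of rank and girth [9]. A lower bound on the gap is preserved under sums. It is also robust: if $(1-\eta)g\le f\le g$, then $\alpha(f)\ge(1-\eta)\alpha(g)$.

**Earlier algorithms:** The closest result is that of Husić, Koh, Loho and Végh [9], which uses Shioura's algorithm [11]. Given a decomposition of $f$ into monotone $M^\natural$-concave summands, it achieves the smallest gap of a summand. This algorithm, like those of [3, 4], needs the decomposition in order to solve a concave program. In the value-oracle model, optimal ratios are known in terms of curvature [14]. However, multi-cover functions can have curvature $1$ for every $\ell$. The refinement of Soma and Yoshida [13] uses a decomposition with an $M^\natural$-concave part.

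**Nearly concave functions:** A gap of $1-\delta$ means that $F$ is within a factor $1-\delta$ of a concave function. Closeness to concavity alone is of little help: Singer and Vondrák [12] proved strong query lower bounds for maximizing concave functions over polytopes under small relative errors. We show that for monotone submodular functions the loss tends to zero with $\delta$, at a rate independent of $n$.

Our answer is expressed in two variables. A *profile* is a non-decreasing function $H:\mathbb R_+^2\to\mathbb R_+$ with $H(0,0)=0$ that has *diminishing returns*: for each $v\ge0$, the increment $H(z+v)-H(z)$ is non-increasing in $z$. We write $\psi(t)=H(t,0)$, and $\psi'$ for the left derivative of this concave function.

- $H$ is *$\alpha$-concave* if $H(\sum_jp_jz_j)\ge\alpha\sum_jp_jH(z_j)$ for every finite convex combination.
- $H$ is *blind* if $H(t,b)\le\psi(t)+b\psi'(t)$ for all $t>0$ and $b\ge0$.

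The first variable measures ordinary elements, and the second measures elements of an optimal solution. Blindness says that optimal elements look no better than ordinary ones as long as we hold only ordinary ones. For $1-1/e\le\alpha\le1$, define

$$\rho(\alpha)=\inf\{H(1,0): H\text{ is a blind }\alpha\text{-concave profile with }H(0,1)=1\}.\tag{1}$$

The function $\rho$ is non-decreasing, and the profile $a+b$ shows that $\rho\le1$.

**Theorem 1.** *For each fixed $\epsilon>0$ there is a randomized polynomial-time algorithm with the following property. Given oracles for a monotone submodular $f$ with $f(\emptyset)=0$ and for a matroid, it returns an independent set $S$ with*
$$\mathbf E[f(S)]\ge(\rho(\alpha(f))-\epsilon)\,\mathrm{OPT}.$$

**Theorem 2.** *For each $\alpha\in[1-1/e,1)$ and $\epsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. No randomized algorithm making at most $2^{cn}$ value queries achieves expected ratio $\rho(\alpha)+\epsilon$ for $\max_{|S|\le k}f(S)$ on all $n$-element instances with $f$ monotone submodular and $\alpha(f)\ge\alpha$.*

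We then solve (1) at both ends of its range. Let

$$\alpha_0=\inf_{a>0,\ 0<b<1}\ \frac{1-(1-b)e^{-a}}{1-(1-b)e^{-a/(1-b)}}.$$

Numerically, $\alpha_0\approx0.853$.

**Theorem 3.**

*(a) $\rho(\alpha)=1-1/e$ for $1-1/e\le\alpha\le\alpha_0$, and $\rho(\alpha)>1-1/e$ for $\alpha>\alpha_0$.*

*(b) $\rho(\alpha)<\alpha$ whenever $1-1/e<\alpha<1$.*

*(c) $\rho(1-\delta)=1-(1+o(1))\,(4\delta/\pi^2)^{1/3}$ as $\delta\to0$.*

So value queries match the guarantee of the concave relaxation only at the two endpoints. Nevertheless, they give nearly optimal solutions when the gap is near $1$. For example, suppose a monotone submodular $f$ is within a factor $1-\eta$ of an unknown multi-cover function with requirements at least $\ell$. Then Theorem 1 gives ratio $1-O((\eta+\ell^{-1/2})^{1/3})-\epsilon$ over any matroid.

**Techniques:** The algorithm is a fractional local search, as in [7], on a weighted sum of rescaled copies of $F$. Potentials of this kind go back to Filmus and Ward [8], and appear in continuous form in [17]. We allow scales larger than $1$, and we obtain the weights from the dual of (1). The lower bound plants an optimal set, following Nemhauser and Wolsey [10]. Blindness plays the role of the gradient condition in Vondrák's symmetry gap method [15]. The new point is that these two constructions are exactly dual, and that the planting can be done without decreasing the correlation gap.

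The optimal weights come from a compactness argument, so we do not bound the dependence of the running time on $\epsilon$. Proposition 1 gives explicit weights that achieve the optimal order of loss, $\delta^{1/3}$.

### 1.1 Preliminaries

We write $x_+=\max(x,0)$, and $B(\mathcal M)$ for the base polytope. By monotonicity, some base is optimal. We use the following form of pipage rounding [5, 6]: given $y\in B(\mathcal M)$, one can find in polynomial time a random base $S$ with $\mathbf E[f(S)]\ge F(y)$.

Deleting elements cannot decrease the gap, so we assume that $\mathcal M$ has no loops. Then $f_{\max}=\max_if(\{i\})$ is at most $\mathrm{OPT}$, and we may assume it is positive. We have
$$0\le\partial_iF\le f_{\max},\qquad -f_{\max}\le\partial_i\partial_jF\le0.$$
Each $\partial_iF(y)$ is the expectation of a marginal value in $[0,f_{\max}]$, so it can be estimated by sampling.

A profile is concave along every non-negative direction, and it is subadditive. In particular, $H(a,b)\le\lceil\max(a,b)\rceil H(1,1)$. We allow profiles to be discontinuous at the boundary of the quadrant.

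## 2 Profiles and duality

**Lemma 1.** *Let $H$ be a blind $\alpha$-concave profile.*

*(i) For every $h\ge0$, $\min(H,h)$ is also a blind $\alpha$-concave profile.*

*(ii) If $H(0,1)=1$, then for $t>0$ and $0<b<1$,*
$$\psi(t)+b\psi'(t)\ge\alpha\Big[(1-b)\,\psi\Big(\frac t{1-b}\Big)+b\Big].\tag{2}$$

*Proof.* The increment of $\min(H,h)$ from $z$ to $z+v$ is $\min\{H(z+v)-H(z),\,(h-H(z))_+\}$, which is non-increasing in $z$. A minimum of $\alpha$-concave functions is $\alpha$-concave. If $\psi(t)\le h$, truncation does not change the right side of the blindness inequality at $t$. If $\psi(t)>h$, the truncated function is constant in $b$. This proves (i).

For (ii), write $(t,b)=(1-b)(t/(1-b),0)+b(0,1)$. Then $H(t,b)$ lies between the two sides of (2). ∎

For $0\le s<t$ and $b>0$, define the linear functional
$$L_{s,t,b}(H)=\frac{H(t,b)-H(t,0)}b-\frac{H(t,0)-H(s,0)}{t-s}.$$
By concavity of $\psi$, a profile is blind if and only if all these functionals are non-positive. Rational triples suffice, since $H$ is continuous in each variable on $(0,\infty)$.

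All our conditions on $H$ are therefore linear inequalities, each involving finitely many values. They are preserved under convex combinations and pointwise limits. By Tychonoff's theorem, the profiles with $H(1,1)$ below a given bound form a compact set under pointwise convergence. In particular, the infimum in (1) is attained.

**Lemma 2.** *For every $\alpha$ and $\epsilon>0$ there are finitely many rational triples $(s_j,t_j,b_j)$ and positive rationals $\lambda_j$ such that every $\alpha$-concave profile, blind or not, satisfies*
$$(\rho(\alpha)-\epsilon)H(0,1)-H(1,0)\le\sum_j\lambda_jL_{s_j,t_j,b_j}(H).$$

*Proof.* Let $\mathcal K$ be the compact convex set of $\alpha$-concave profiles with $H(1,1)=1$. Put $L_0(H)=H(1,0)-(\rho(\alpha)-\epsilon)H(0,1)$.

A blind $H\in\mathcal K$ has $H(1,0)\ge\rho(\alpha)H(0,1)$. If also $L_0(H)\le0$, then $H(0,1)=H(1,0)=0$, contradicting subadditivity. So the closed conditions $L_0\le0$ and $L_{s,t,b}\le0$, over all rational triples, have no common solution in $\mathcal K$. By compactness, the same holds for $L_0$ and finitely many of the others, say $L_1,\dots,L_m$.

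The image of $\mathcal K$ under $(L_0,\dots,L_m)$ is compact, convex and disjoint from the non-positive orthant. Strict separation gives $\lambda\ge0$ with $\sum_{j=0}^m\lambda_jL_j>0$ on $\mathcal K$. By compactness we may perturb $\lambda$ to be positive and rational. Dividing by $\lambda_0$ proves the claim on $\mathcal K$, and the general case follows by scaling. ∎

## 3 The algorithm

The scales $t_j$ of Lemma 2 may exceed $1$, so we first extend $F$ beyond the cube.

**The extension $G$:** Fix $0<\epsilon<1/2$. Define $\theta:\mathbb R_+\to[0,1]$ by $\theta(0)=0$ and the following derivative: $\theta'$ equals $1$ on $[0,1-\epsilon]$, decreases linearly to $0$ on $[1-\epsilon,1+\epsilon]$, and vanishes afterwards. For $z\in\mathbb R_+^N$ put $G(z)=F(\theta(z))$, with $\theta$ applied to each coordinate.

The derivatives $\partial_iG(z)=\theta'(z_i)\,\partial_iF(\theta(z))$ are continuous, non-negative and non-increasing in $z$. For $y\in[0,1]^N$ and $S\subseteq N$,
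$$G(y)\le F(y),\qquad G(\mathbf 1_S)\ge(1-\epsilon)f(S).\tag{3}$$
The second bound uses concavity of $F$ along the ray through $\mathbf 1_S$.

If $\alpha(f)\ge\alpha$, then concavity of $\theta$ and $f^+$ gives, for every convex combination,
$$G\Big(\sum_jp_jz_j\Big)\ge F\Big(\sum_jp_j\theta(z_j)\Big)\ge\alpha f^+\Big(\sum_jp_j\theta(z_j)\Big)\ge\alpha\sum_jp_jG(z_j).\tag{4}$$

**The potential:** With the numbers from Lemma 2, let
$$\Phi(y)=\sum_j\frac{\lambda_j}{t_j}\,G(t_jy).$$

**Lemma 3.** *If $\alpha(f)\ge\alpha$, then for all $x,y\in[0,1]^N$,*
$$G(y)\ge(\rho(\alpha)-\epsilon)G(x)-\langle\nabla\Phi(y),x-y\rangle.$$

*Proof.* The function $H(a,b)=G(ay+bx)$ is a profile, and it is $\alpha$-concave by (4). Since $\nabla G$ is non-increasing,
$$\frac{G(ty+bx)-G(ty)}b\le\langle\nabla G(ty),x\rangle,\qquad\frac{G(ty)-G(sy)}{t-s}\ge\langle\nabla G(ty),y\rangle.$$
Hence $L_{s,t,b}(H)\le\langle\nabla G(ty),x-y\rangle$. Now apply Lemma 2, using $\nabla\Phi(y)=\sum_j\lambda_j\nabla G(t_jy)$. ∎

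The derivative bounds of Section 1.1 give a constant $K\ge1$, depending only on $\alpha$ and $\epsilon$, such that on the cube
$$0\le\Phi\le Knf_{\max},\qquad\|\nabla\Phi(y)-\nabla\Phi(y')\|_\infty\le Kf_{\max}\|y-y'\|_1.$$

> **Algorithm ScaledSearch$(\alpha,\epsilon)$**
>
> 1. Let $y$ be the indicator vector of any base.
> 2. Repeat at most $\lceil2K^2n^3/\epsilon^2\rceil+1$ times:
>    - By sampling, find an estimate $d$ of $\nabla\Phi(y)$ with error at most $\epsilon f_{\max}/n$ per coordinate.
>    - Find $z\in B(\mathcal M)$ maximizing $\langle d,z\rangle$.
>    - If $\langle d,z-y\rangle\le2\epsilon f_{\max}$, go to step 3.
>    - Otherwise set $y\leftarrow y+\frac{\epsilon}{Kn^2}(z-y)$.
> 3. Apply pipage rounding to $y$.

**Lemma 4.** *For fixed $\alpha$ and $\epsilon$, ScaledSearch runs in polynomial time on every instance. If $\alpha(f)\ge\alpha$, its expected ratio is at least $\rho(\alpha)-6\epsilon$.*

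*Proof.* By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\epsilon$. Suppose they are accurate.

Every update then has $\langle\nabla\Phi(y),z-y\rangle>\epsilon f_{\max}$. With $\gamma=\epsilon/(Kn^2)$, it increases $\Phi$ by at least
$$\gamma\epsilon f_{\max}-\tfrac12Kf_{\max}n^2\gamma^2=\frac{\epsilon^2f_{\max}}{2Kn^2}.$$
So the loop ends through its stopping test. At that point $\langle\nabla\Phi(y),x-y\rangle\le3\epsilon f_{\max}$ for all $x\in B(\mathcal M)$.

Take $x$ to be an optimal base. Lemma 3 and (3) give $F(y)\ge(\rho(\alpha)-5\epsilon)\mathrm{OPT}$. Rounding loses nothing in expectation, and inaccurate estimates cost at most $\epsilon\,\mathrm{OPT}$. ∎

We remove the need to know $\alpha$ at the end of Section 4.

**An explicit potential:** For a gap near $1$, a short interval of scales already gives the right order of loss.

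**Proposition 1.** *Let $0<\eta<1/3$ and $\alpha(f)\ge1-\eta^3$. Put $c=1/(1+\eta^2)$ and $\Phi_\eta(y)=\mathbf E[F(ty)/t]$, where $t$ is uniform on $[c(1-\eta),c]$. If $x,y\in[0,1]^N$ and $\langle\nabla\Phi_\eta(y),x-y\rangle\le\epsilon F(x)$, then $F(y)\ge(1-3\eta-\epsilon)F(x)$.*

*Proof.* Normalize $F(x)=1$, write $\psi(t)=F(ty)$, and assume $\psi(1)\le1$. Let $b=1-c$ and $\sigma=1-\eta$. For $s\in[\sigma,1]$,
$$\psi(s)-bs\psi'(s)+b\langle\nabla F(csy),x\rangle\ \ge\ F(csy+bx)\ \ge\ c\psi(s)+b-\eta^3.$$
The first inequality uses concavity along $x$ and along $y$, and the second uses the gap.

Subtract $c\psi(s)$, divide by $b$, and integrate over $s$. The hypothesis lets us replace $x$ by $y$ in the gradient term, at a cost of $\eta\epsilon$. Since $\eta^3/b=\eta+\eta^3$,
$$\begin{aligned}\eta(1-\eta-\eta^3-\epsilon)&\le\int_\sigma^1\big(\psi(s)-s\psi'(s)+\psi'(cs)\big)\,ds\\&=2\int_\sigma^1\psi(s)\,ds-\psi(1)+\sigma\psi(\sigma)+\frac{\psi(c)-\psi(c\sigma)}c.\end{aligned}$$
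We have $\psi\le\psi(1)$ on $[0,1]$, $\psi(c\sigma)\ge c\psi(\sigma)$ and $\psi(\sigma)\ge\sigma\psi(1)$. So the last expression is at most $\eta(1+2\eta)\psi(1)$, and the claim follows. ∎

## 4 The matching lower bound

An optimal profile need not itself hide an optimal set, because blindness is only an inequality between derivatives. We modify the profile so that the first few optimal elements behave exactly like ordinary ones. The correlation gap is a ratio, so we must also control all errors near the origin.

Fix $\alpha<1$ and $0<\epsilon<1/10$, and put $T=1/\epsilon$.

**Truncation:** Let $H^*$ attain (1), with $\psi^*(t)=H^*(t,0)$. Blindness and concavity give $1\le H^*(T,1)\le(1+\epsilon)\psi^*(T)$. By Lemma 1, $H=\min(H^*,\psi^*(T))$ is a blind $\alpha$-concave profile. It satisfies
$$\psi(1)=\rho(\alpha),\qquad H(0,1)\ge1-\epsilon,\qquad H(a,b)=\psi(T)\ \text{ for }a\ge T.$$
By concavity, $\psi(\epsilon)>0$. Set
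$$\Lambda=\max\{1,\psi(\epsilon)/\epsilon\},\qquad r=\psi(\epsilon)/\Lambda,\qquad\xi=(1-\alpha)\epsilon/4.$$
On the region $a\ge\epsilon$, the function $H$ is $\Lambda$-Lipschitz in each variable. For the first variable this follows from diminishing returns. For the second it follows from diminishing returns and blindness at $t=\epsilon$.

**Hiding the optimum:** Choose $0<\beta\le\epsilon$ with $2\Lambda\beta/r\le\xi$, and define
$$\begin{aligned}H_1(a,b)&=H\big(a+\epsilon+\min(b,\beta),\ (b-\beta)_+\big),\\ g(a,b)&=\min\{\Lambda(a+b),\,H_1(a,b)\}.\end{aligned}$$
For a set $O\subseteq N$ of size $k$, let
$$f_O(S)=g\Big(\frac{|S\setminus O|}k,\frac{|S\cap O|}k\Big)+\epsilon\,\frac{|S|}k.$$

**Lemma 5.** *The function $f_O$ is monotone and submodular, with $f_O(\emptyset)=0$. For all sufficiently large $k$, its gap is at least $\alpha'=\alpha+\xi/(\Lambda+1)$.*

*Proof.* The argument of $H$ in the definition of $H_1$ is non-decreasing in $(a,b)$. So $H_1$ is non-decreasing, and its increments in $a$ are non-increasing in both variables.

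For diminishing returns it remains to check concavity in $b$. This holds on each side of $b=\beta$. Let $t=a+\epsilon+\beta$. The slopes to the left of $\beta$ are at least $\psi'(t)$, and by blindness those to the right are at most $\psi'(t)$. So $H_1$ has diminishing returns. It is also $\Lambda$-Lipschitz in each variable.

Hence $\Delta=\Lambda(a+b)-H_1$ is non-decreasing and has non-decreasing increments. The same is then true of $\Delta_+$. Thus $g=\Lambda(a+b)-\Delta_+$ has diminishing returns. It is non-decreasing and vanishes at the origin, which proves the first assertion.

For the gap, we compare $g$ with the $\alpha$-concave function
$$g_0(a,b)=\min\{\Lambda(a+b),\,H(a+\epsilon,b)\}.$$
Both functions equal $\Lambda(a+b)$ when $a+b\le r$, and they differ by at most $2\Lambda\beta$ everywhere. Therefore
$$|g-g_0|\le\xi(a+b).\tag{5}$$

Fix $y\in[0,1]^N$. Put $a=y(N\setminus O)/k$, $b=y(O)/k$ and $m=a+b$. For a random set $R$ with marginals $y$, the point $Z=(|R\setminus O|/k,\,|R\cap O|/k)$ has mean $(a,b)$. By (5) and $\alpha$-concavity,
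$$f_O^+(y)\le g_0(a,b)/\alpha+(\epsilon+\xi)m.\tag{6}$$

Now let $R$ be sampled independently. We claim that for large $k$, uniformly in $y$,
$$\mathbf E[g_0(Z)]\ge g_0(a,b)-\xi m.\tag{7}$$

If $m\ge k^{-1/2}$, each coordinate of $Z$ has variance at most $m/k$. By the Lipschitz bound, the loss in (7) is at most $2\Lambda\sqrt{m/k}\le2\Lambda k^{-1/4}m$.

If $m<k^{-1/2}$, write $z=|R|/k$. Then $g_0(Z)\ge\Lambda\min(z,r)\ge\Lambda(z-z^2/r)$, and $\mathbf E[z^2]\le m^2+m/k\le2k^{-1/2}m$. Since $g_0(a,b)\le\Lambda m$, the loss is at most $2\Lambda k^{-1/2}m/r$. This proves (7).

By (5) and (7), the multilinear extension satisfies $F_O(y)\ge g_0(a,b)+(\epsilon-2\xi)m$. Together with (6), this gives
$$F_O(y)-\alpha f_O^+(y)\ge\big((1-\alpha)\epsilon-3\xi\big)m=\xi m.$$
Finally, $f_O^+(y)\le(\Lambda+1)m$. ∎

**Lemma 6.** *Let $n=k\lceil2(T+1)/\beta\rceil$. Any algorithm for $\max_{|S|\le k}f_O(S)$ that makes at most $\epsilon e^{\beta^2k/2}-1$ queries has expected ratio at most $\rho(\alpha)+6\epsilon$ for some $O$.*

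*Proof.* Consider the function
$$f_0(S)=\min\{\Lambda|S|/k,\ \psi(|S|/k+\epsilon)\}+\epsilon|S|/k,$$
which does not depend on $O$. We have $f_O(S)=f_0(S)$ if $|S\cap O|\le\beta k$. The same holds if $|S|\ge(T+1)k$, by the truncation.

Choose $O$ uniformly at random. A fixed set with $|S|<(T+1)k$ has $\mathbf E|S\cap O|\le\beta k/2$. By Hoeffding's inequality for sampling without replacement, every fixed $S$ satisfies
$$\Pr[f_O(S)\ne f_0(S)]\le e^{-\beta^2k/2}.$$

Fix the algorithm's random bits and run it on $f_0$, counting its output as one more query. With probability at least $1-\epsilon$, all answers agree with $f_O$. In that case the run on $f_O$ is identical, and its output has value at most $\psi(1+\epsilon)+\epsilon\le\rho(\alpha)+2\epsilon$.

On the other hand, $f_O(O)\ge\min\{\Lambda,H(0,1-\beta)\}\ge1-2\epsilon$. So the ratio, averaged over $O$, is at most
$$\frac{\rho(\alpha)+2\epsilon}{1-2\epsilon}+\epsilon\le\rho(\alpha)+6\epsilon.\qquad∎$$

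Theorem 2 follows from Lemmas 5 and 6 after rescaling $\epsilon$.

*Proof of Theorem 1.* We first show that $\rho$ is right-continuous. The hard instances above have gap at least $\alpha'>\alpha$, where $\alpha'$ does not depend on $k$. ScaledSearch$(\alpha',\epsilon)$ makes polynomially many queries, so Lemmas 4 and 6 give $\rho(\alpha')\le\rho(\alpha)+12\epsilon$. Since $\rho$ is non-decreasing, right-continuity follows.

Consequently, for each integer $0\le j\le1/\epsilon$, the set $\{\alpha:\rho(\alpha)\ge j\epsilon\}$ is empty or has a least element $\alpha_j$. Run ScaledSearch$(\alpha_j,\epsilon)$ for each of these finitely many values, and return the best set found.

For $j=\lfloor\rho(\alpha(f))/\epsilon\rfloor$ we have $\alpha_j\le\alpha(f)$ and $\rho(\alpha_j)\ge\rho(\alpha(f))-\epsilon$. So the expected ratio is at least $\rho(\alpha(f))-7\epsilon$. Rescale $\epsilon$. ∎

## 5 Evaluating the threshold

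### 5.1 When $1-1/e$ can be beaten

Define
$$H_0(a,b)=1-(1-b)e^{-a},\qquad C_0(a,b)=1-(1-b)e^{-a/(1-b)}$$
for $b<1$, and let both equal $1$ for $b\ge1$. Then $H_0$ is a blind profile with $H_0(0,1)=1$ and $H_0(1,0)=1-1/e$.

The function $C_0$ is non-decreasing, and it is concave because the perspective of a convex function is convex. Moreover,
$$\alpha_0C_0\le H_0\le C_0\le a+b.$$
In particular, $H_0$ is $\alpha_0$-concave.

**Lemma 7.** *The infimum defining $\alpha_0$ can be restricted to $a\le1$, and $\alpha_0\ge2/3$.*

*Proof.* Put $z=ab/(1-b)$. Then $1-b=a/(a+z)$ and $e^{-a/(1-b)}=e^{-a}e^{-z}$.

Let $a\ge1$. Then $(1-b)e^{-a}\le1/(e(1+z))$. The tangent bound $e^{-z}\ge(2-z)/e$ gives $1-0.86e^{-z}\le0.37(1+z)$. Hence
$$H_0-0.86\,C_0=0.14-(1-b)e^{-a}(1-0.86e^{-z})\ge0.14-0.37/e>0.$$
At $a=b=1/2$ the ratio $H_0/C_0$ is less than $0.854$. This proves the first claim.

For $a\le1$ we have $C_0-H_0=(1-b)e^{-a}(1-e^{-z})\le abe^{-a}$, while $H_0\ge(a+b)e^{-a}\ge2abe^{-a}$. So $H_0/C_0\ge2/3$. ∎

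*Proof of Theorem 3(a).* Let $H$ attain (1). Blindness gives $\psi(t)+\psi'(t)\ge H(t,1)\ge1$, which is the differential inequality of [5, Lemma 5]. Thus $e^t(1-\psi(t))$ is non-increasing and at most $1$. So $\psi(t)\ge1-e^{-t}$ for all $t$, and $\rho(\alpha)\ge1-1/e$. For $\alpha\le\alpha_0$, the profile $H_0$ shows that equality holds.

Conversely, suppose that $\rho(\alpha)=1-1/e$. Then $\psi(t)=1-e^{-t}$ throughout $[0,1]$. For $0<a\le1$ and $0<b<1$, inequality (2) gives
$$H_0(a,b)=\psi(a)+b\psi'(a)\ge\alpha\Big[(1-b)\psi\Big(\frac a{1-b}\Big)+b\Big]\ge\alpha\,C_0(a,b).$$
By Lemma 7, $\alpha\le\alpha_0$. ∎

*Proof of Theorem 3(b).* By (a), we may assume $\alpha_0<\alpha<1$. Let $\lambda=(1-\alpha)/(1-\alpha_0)$, and put
$$H=\lambda H_0+(1-\lambda)(a+b),\qquad C=\lambda C_0+(1-\lambda)(a+b).$$
Then $C$ is concave and $0\le C-H\le\lambda(1-\alpha_0)C_0\le(1-\alpha)C$. So $H$ is a blind $\alpha$-concave profile. By Lemma 7,
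$$\rho(\alpha)\le1-\lambda/e\le1-(3/e)(1-\alpha)<\alpha.\qquad∎$$

### 5.2 The loss near gap one: an upper bound

Theorem 3(c) follows from Lemmas 8 and 9 below. Both rest on the function
$$W_c(u)=\frac c{1+cu^2/4},\qquad c>0,$$
which satisfies
$$W_c'=-\frac u2W_c^2,\qquad\int_0^\infty\frac{W_c^2}2\,du=\int_0^\infty\frac{c-W_c}{u^2}\,du=\frac\pi4c^{3/2}.\tag{8}$$

**Lemma 8.** *If $1-\rho(1-\tau^3)\ge c\tau$ along a sequence $\tau\to0$, where $c>0$, then $c\le(2/\pi)^{2/3}$.*

*Proof.* For each $\tau$ in the sequence take an optimal profile. By Lemma 1(i) we may assume that it is bounded by $1$. Let
$$D(t,s)=\psi(t)+(s-t)\psi'(t)-\psi(s)\ge0.$$
The bracket in (2) is at most $1$, so replacing the factor $\alpha$ by $1$ costs at most $\tau^3$. For $s=t/(1-b)$ we have
$$(1-b)\psi(s)=(1-b)\psi(t)+bt\psi'(t)-(1-b)D(t,s).$$
Substituting this into (2) and dividing by $b$ gives
$$1-\psi(1)-D(t,1)\le\frac{\tau^3}b+\frac1b\,D\Big(t,\frac t{1-b}\Big).\tag{9}$$

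*Rescaling.* Put $V_\tau(u)=(\psi(1)-\psi(1+\tau u))/\tau$. This function is convex and vanishes at $0$. Its left derivative lies in $[-1/(1+\tau u),0]$, because $\psi'(t)\le\psi(t)/t\le1/t$.

Along a subsequence, $V_\tau$ converges locally uniformly to a convex $V:\mathbb R\to\mathbb R$ with slopes in $[-1,0]$. The derivatives converge wherever $V$ is differentiable. Let $\mu_\tau$ and $\mu$ be the second derivatives of $V_\tau$ and $V$, viewed as measures. Then $\mu(\mathbb R)\le1$.

Fix $B>0$ and an interval $I=[u_1,u_2]$. Apply (9) with $t=1+\tau u$ and $b=B\tau^2$. For all $u\in I$ we obtain
$$c+V_\tau(u)-uV_\tau'(u)\le\frac1B+\frac{V_\tau(u+h)-V_\tau(u)-hV_\tau'(u)}{B\tau^2}.$$
Here $h=(1+o(1))B\tau$ is the maximum of $tb/((1-b)\tau)$ over $u\in I$. We may use this common value because the last numerator is non-decreasing in $h$.

That numerator equals $\int_{[u,u+h]}(u+h-v)\,d\mu_\tau(v)$. Its integral over $u\in I$ is therefore at most $\frac{h^2}2\mu_\tau([u_1,u_2+h])$. Convergence of derivatives gives $\limsup\mu_\tau([u_1,u_2+h])\le\mu(I)$. Writing $W(u)=c+V(u)-uV'(u)$, we conclude that
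$$\int_I\Big(W-\frac1B\Big)du\le\frac B2\,\mu(I).$$

Let $\kappa$ be the density of the absolutely continuous part of $\mu$. By Lebesgue differentiation, almost every point satisfies $W\le1/B+B\kappa/2$ for all rational $B>0$. Minimizing over $B$,
$$W\le\sqrt{2\kappa}\quad\text{almost everywhere.}\tag{10}$$

*The limiting problem.* For $u>0$ we have $W(u)=c-\int_{(0,u)}v\,d\mu(v)$. So $W$ is non-increasing there, $W(0+)=c$, and $W'=-u\kappa$ almost everywhere.

As long as $W>0$, the function $1/W$ is non-decreasing. By (10), its derivative is at least $u/2$ almost everywhere. Hence $1/W\ge1/c+u^2/4$ on that range, and $W\le W_c$ on all of $(0,\infty)$. By Tonelli's theorem and (8),
$$\mu((0,\infty))=\int_0^\infty\frac{c-W(u)}{u^2}\,du\ge\frac\pi4c^{3/2}.$$
The reflected argument gives the same bound for $\mu((-\infty,0))$. So $\frac\pi2c^{3/2}\le1$. ∎

### 5.3 The loss near gap one: a matching construction

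We start from a concave profile and subtract a small bump that makes it blind. The bump has height of order $\tau^3$ and is supported on a rectangle with sides of order $\tau$ and $\tau^2$.

**Lemma 9.** $\displaystyle\liminf_{\delta\to0}\ \frac{1-\rho(1-\delta)}{\delta^{1/3}}\ge(2/\pi)^{2/3}$.

*Proof.* Fix $0<c<(2/\pi)^{2/3}$ and a small $\eta>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, even, non-increasing in $|u|$, and positive exactly on a bounded interval $(-X,X)$. Put
$$\kappa=\chi W_c^2/2,\qquad W(u)=\int_u^\infty v\kappa(v)\,dv.$$
The function $W$ is smooth and even, and it is positive exactly on $(-X,X)$. By (8) and the monotonicity of $\chi$, we have $W\le\chi W_c$. Therefore
$$W^2\le2\kappa,\qquad p:=1-\int_{\mathbb R}\kappa>0.\tag{11}$$
A sufficiently wide cutoff makes $W(0)$ as close to $c$ as we wish. All these choices remain fixed as $\tau\to0$.

*The concave profile.* For $\tau<1/X$, define $\psi$ by
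$$\psi(0)=0,\qquad\psi'(0)=1,\qquad\psi''(t)=-\frac1\tau\,\kappa\Big(\frac{t-1}\tau\Big).$$
Then $\psi'\ge p$, and
$$1-\psi(t)-(1-t)\psi'(t)=\tau W\Big(\frac{t-1}\tau\Big),$$
since both sides vanish at $t=0$ and have the same derivative. In particular, $\psi(1)=1-\tau W(0)$.

For $0\le b<1$, put $s=a/(1-b)$ and
$$C(a,b)=(1-\eta\tau)b+(1-b)\psi(s).$$
Direct differentiation gives
$$C_a=\psi'(s),\qquad C_b=\psi'(s)+\tau W\Big(\frac{s-1}\tau\Big)-\eta\tau,$$
$$(C_{aa},C_{ab},C_{bb})=\frac{\psi''(s)}{1-b}\,(1,s,s^2).\tag{12}$$
Extend $C$ continuously to $b\ge1$ by $C(a,b)=1-\eta\tau+pa$. For small $\tau$ the first derivatives above are at least $p/2$. So $C$ is a concave profile, with $C(0,1)=1-\eta\tau$.

*The bump.* Take the positive part of $v-v^2/(2(1+\eta))$ on $[0,\infty)$, and smooth its convex corner at the positive root. This gives a smooth, compactly supported $\phi$ with
$$\phi(0)=0,\qquad\phi'(0)=1,\qquad0\le\phi\le\frac{1+\eta}2,\qquad\phi''\ge-\frac1{1+\eta}.$$
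Let $\zeta:\mathbb R\to[0,1]$ be smooth, compactly supported in $(-X,X)$, and equal to $1$ wherever $W\ge\eta$. For $v\ge0$ define
$$E(u,v)=\zeta(u)\,\frac{W(u)^2}{\kappa(u)}\ \phi\Big(\frac{\kappa(u)\,v}{W(u)}\Big),$$
with $E=0$ where $\zeta=0$. Then $E$ is smooth and compactly supported, and $\kappa$ is bounded away from zero on its support. Using (11),
$$0\le E\le1+\eta,\qquad E(u,0)=0,\qquad E_v(u,0)\ge W(u)-\eta,\qquad E_{vv}\ge-\frac\kappa{1+\eta}.$$
Our profile is
$$H(a,b)=C(a,b)-\tau^3E(u,v),\qquad\text{where }u=\frac{a-1}\tau,\quad v=\frac b{\tau^2}.$$

*$H$ is a profile.* Only the support of the bump needs checking. There, the bump changes the first derivatives by $O(\tau)$, so they remain positive. Also $(s-1)/\tau=u+O(\tau)$. By (12), uniformly on the support,
$$\tau H_{aa}=-\kappa(u)+o(1),\qquad\tau H_{ab}=-\kappa(u)+o(1),$$
$$\tau H_{bb}=-\kappa(u)-E_{vv}+o(1)\le-\frac\eta{1+\eta}\,\kappa(u)+o(1).$$
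All three are negative for small $\tau$.

*$H$ is blind.* We have $H(a,0)=\psi(a)$ and
$$H_b(a,0)=\psi'(a)+\tau\big(W(u)-\eta-E_v(u,0)\big)\le\psi'(a).$$
Concavity in $b$ now gives blindness.

*$H$ is nearly concave.* On the support of the bump, $C=1+o(1)$. So for small $\tau$ we have $(1-\delta)C\le H\le C$ everywhere, where $\delta=(1+2\eta)\tau^3$. Hence $H$ is $(1-\delta)$-concave.

We conclude that
$$\rho(1-\delta)\le\frac{H(1,0)}{H(0,1)}=\frac{1-\tau W(0)}{1-\eta\tau}=1-\frac{W(0)-\eta+o(1)}{(1+2\eta)^{1/3}}\,\delta^{1/3}.$$
Every sufficiently small $\delta$ arises in this way. Finally, let $\eta\to0$, then $W(0)\to c$, then $c\to(2/\pi)^{2/3}$. ∎

## 6 Conclusions

For monotone submodular functions of correlation gap at least $\alpha$, the optimal value-oracle ratio is $\rho(\alpha)$, up to an arbitrarily small constant. It is the same for a cardinality constraint as for general matroids. A concave relaxation that cannot be solved still improves the achievable ratio, exactly when its quality exceeds $\alpha_0$.

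Two questions remain. For $\alpha_0<\alpha<1$ we know $\rho$ through the extremal problem (1), and a closed form or a one-variable description would be useful. Also, our lower bound concerns value queries. Sums of weighted rank functions admit a linear program when their summands are given [5], and its ratio is at least the smallest gap of a summand [9]. The gap of the whole sum can be better than that, and we have not determined the threshold for explicitly given sums in terms of this quantity.
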